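# Spectral Ranking beyond Luce's Axiom: All Noise Laws and All Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral ranking turns each observed ranking into transitions of a Markov chain and reads the scores off the stationary distribution. Its validity on arbitrary fixed comparison hypergraphs is usually derived from Luce's choice model. We ask which other models admit such a method. For random utility models with i.i.d. continuous noise, we prove that one exists if and only if either the difference of two noise terms is logistic or the noise itself is logistic. The second case occurs only for multiway rankings, and it inherits the existing rank inference procedures. We list every valid encoding of a ranking into transitions and show that, for noise with full support, no other encoding ranks correctly on all hypergraphs. Finally, we prove that a reweighted spectral method for multiway rankings can match the maximum likelihood estimator on all hypergraphs exactly when the noise is Gumbel or its mirror image. No density or moment assumptions are imposed.

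## 1 Introduction

Rankings of small sets of items are collected in surveys, competitions and the evaluation of language models. The standard description of such data is a random utility model. Item $i$ has an unknown score $\theta_i^*$, a respondent perceives the utility $\theta_i^*+\varepsilon_i$, and the items are reported in decreasing order of utility. Gaussian noise gives Thurstone's model. Gumbel noise gives the Plackett–Luce (PL) model, whose top choices obey Luce's axiom and whose pairs follow the Bradley–Terry–Luce (BTL) model.

Under the PL model, the scores can be estimated from one eigenvector. Fan, Lou, Wang and Yu (2023) developed inference for this spectral estimator on fixed, heterogeneous hypergraphs, where a set may be compared only once. Their analysis starts from an exact identity: in expectation, the transitions contributed by each comparison preserve the vector $(e^{\theta_i^*})_i$. This is why the comparison sets and their weights can be arbitrary. We study the converse question.

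> For which noise laws is there *any* way of encoding rankings as Markov transitions that ranks correctly on every comparison hypergraph?

### 1.1 Related literature

Markov chain estimators were analyzed for the BTL model by Negahban, Oh and Shah (2017), and for the PL model by Azari Soufiani et al. (2013) and Maystre and Grossglauser (2015). Yang and Ma (2026) give entrywise bounds on general pairwise designs. All these works assume the BTL or PL model. Nguyen (2022) showed that the spectral method still finds the top items in other i.i.d. random utility models when the comparison sets are sampled uniformly. That conclusion uses the symmetry of the design.

Two kinds of characterization are close to ours. Yellott (1977) proved that top choices among three or more items obey Luce's axiom only for Gumbel noise, whereas pairs follow the BTL model for many noise laws. Azari Soufiani, Parkes and Xia (2014) and Zhao and Xia (2018) characterized the consistent ways of breaking a ranking into pairs; see also Khetan and Oh (2016). For the PL model they found the weighted unions of position-$k$ breakings. The Gumbel row of our Theorem 4.2 is essentially their result, and the next row is its mirror image. For a large class of symmetric noise laws they found that only uniform breaking is consistent. There, however, the broken pairs are fitted with the model's own pairwise probabilities. A Markov chain need not reproduce those probabilities, and this freedom produces a new solution.

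The cancellation behind that solution is classical. It is the conditioning argument of Rasch (1960), used for spectral estimation from binary responses by Nguyen and Zhang (2022). It also underlies the link between Pareto sampling and conditional Poisson sampling (Bondesson, Traat and Lundqvist, 2006). We apply it with another item's utility as the threshold. Our main contribution is the proof that there are no further solutions.

### 1.2 Motivations and Contributions

#### 1.2.1 Noise laws

**Example 1.1.** Suppose that triples are ranked and the noise is standard logistic. Pairs do not follow the BTL model, and top choices violate Luce's axiom. Nevertheless,
$$\frac{\mathbb P(i\succ k\succ j)}{\mathbb P(j\succ k\succ i)}=e^{\theta_i^*-\theta_j^*}$$
whatever the score of $k$. So the chain that moves from the worst item to the best, ignoring the middle one, has the correct stationary distribution on every connected hypergraph.

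We prove that, apart from noise laws whose pairs follow the BTL model, logistic noise is the only one admitting a spectral method. This holds for rankings of any length, and even if the chain may be nonreversible. In particular, Thurstone's model admits none.

#### 1.2.2 Encodings

Fan et al. (2023) leave the choice of encoding for further study. We determine all valid encodings for every noise law. We also show that an encoding whose stationary distribution is not exactly exponential in the scores can be made to return any prescribed ranking, even with infinite data.

#### 1.2.3 The spectral estimator and the MLE

Under the PL model, a suitably reweighted spectral estimator is as efficient as the maximum likelihood estimator (MLE). We show that this property characterizes Gumbel noise and its mirror image. For logistic noise we give an encoding, needing no pilot estimate, whose loss of efficiency is at most quadratic in the range of the scores when that range is small.

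#### 1.2.4 Theoretical contributions

Ranking probabilities rarely have closed forms. We first show that nonnegativity of the transitions forces exponential tails on the noise. We then take a Laplace transform in the scores. For every noise law, the transformed balance equation is an identity about weighted sampling without replacement, in which the noise enters through one function of one variable. That identity can be solved exactly.

### 1.3 Roadmap and notations

Section 2 defines the model and the encodings. Section 3 presents the method for logistic noise, Section 4 states the main theorems, and Section 5 concludes. The theorems are proved in the appendix.

We write $[n]=\{1,\dots,n\}$, $\pi_i=e^{\theta_i}$ and $\pi(A)=\sum_{i\in A}\pi_i$. The open probability simplex in $\mathbb R^m$ is $\Delta_m$. Inverses of $n\times n$ matrices are taken on $\mathbf 1^\perp$.

## 2 Random Utility Model and Spectral Encodings

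### 2.1 Random utility model

The comparison sets $A_l\subseteq[n]$, $l\in\mathcal D$, are fixed. In each comparison the items are ranked by $U_i=\theta_i+\varepsilon_i$, where the $\varepsilon_i$ are fresh i.i.d. draws from a continuous distribution function $F$. Let $R_i$ be the position of item $i$, with $R_i=1$ for the best. The true score vector $\theta^*$ sums to zero.

Adding a constant to the noise changes nothing, so the following names are understood up to a shift:

- *Gumbel:* $F(t)=\exp(-e^{-t})$.
- *Reversed Gumbel:* $1-F(t)=\exp(-e^{t})$.
- *Logistic:* $F(t)=e^t/(1+e^t)$.
- *BTL type:* $\varepsilon_1-\varepsilon_2$ is logistic, that is, $\mathbb P(1\succ2)=\pi_1/(\pi_1+\pi_2)$.

Both Gumbel laws are of BTL type. So is $\sum_{k\ge1}\pm(E_k-1)/k$, for independent standard exponentials $E_k$ and any fixed signs. The logistic law is not of BTL type at any scale.

### 2.2 Spectral encodings

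An *encoding* of size $M$ is a nonzero array $w(a,b)\ge0$, indexed by distinct $a,b\in[M]$. It gives the rate of moving from the item in position $a$ to the item in position $b$. Given an encoding for each size that occurs and weights $f(A_l)>0$, set
$$P_{ij}=\frac1d\sum_{l\in\mathcal D}\frac{1(i,j\in A_l)}{f(A_l)}\,w(R_{il},R_{jl}),\qquad i\ne j.$$
Here $R_{il}$ is the position of $i$ in comparison $l$, $d$ is large, and the diagonal makes the rows sum to one. The spectral estimator $\tilde\theta$ is the centered logarithm of the stationary distribution of $P$. The population chain is $P^*=\mathbb EP$.

For example, the multi-level breaking of Fan et al. (2023), with each level weighted inversely to its size, is $w(a,b)=1(b<a)/(M-b+1)$. Encodings that use only part of the ranking, such as the top choice, are included.

**Definition 2.1.** An encoding is *valid* for $F$ if, for some $\gamma>0$,
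$$\sum_{j=2}^M\mathbb E_\theta\big[e^{\gamma\theta_j}w(R_j,R_1)-e^{\gamma\theta_1}w(R_1,R_j)\big]=0\qquad\text{for all }\theta\in\mathbb R^M.\tag{2.1}$$

By symmetry the same equation holds for each item. Hence $(e^{\gamma\theta_i})_i$ is stationary for $P^*$ on every $M$-uniform hypergraph and for every $f$. Detailed balance is not required. Multiplying scores and noise by $\gamma$ reduces to $\gamma=1$, and we use this normalization except in Theorem 4.1.

To cover reweighting by a pilot estimate, we also consider *labelled encodings*. These are arbitrary rates $q_{ij}(\sigma)\ge0$, depending on the items $i,j$ and on the whole ranking $\sigma$. The net flow into $i$ is
$$\psi_i(\sigma;\theta)=\sum_{j\ne i}\{\pi_jq_{ji}(\sigma)-\pi_iq_{ij}(\sigma)\},$$
and $q$ is valid if $\mathbb E_\theta\psi(\sigma;\theta)=0$ for all $\theta$.

**Remark 2.1.** Let $\sigma(a)$ be the item in position $a$. Summing a nonzero valid $q$ over all relabellings gives the valid encoding $w(a,b)=\sum_\sigma q_{\sigma(a)\sigma(b)}(\sigma)$. Labelled encodings therefore add no new noise laws. Moreover, $w(a,b)=0$ implies that $q$ never moves from position $a$ to position $b$.

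## 3 Ranking Methodology under Logistic Noise

### 3.1 Pivot encodings

Under logistic noise, for every threshold $t$,
$$\pi_i\,\mathbb P(U_j>t>U_i)=\frac{\pi_i\pi_je^t}{(\pi_i+e^t)(\pi_j+e^t)},\tag{3.1}$$
which is symmetric in $i$ and $j$. Fix a position $1<m<M$. The event $R_j<m<R_i$ is the disjoint union, over $k\neq i,j$, of the events that $U_j>U_k>U_i$ and exactly $m-2$ of the remaining utilities exceed $U_k$. Conditioning on all utilities except $U_i,U_j$ and using (3.1) gives
$$\pi_i\,\mathbb P(R_j<m<R_i)=\pi_j\,\mathbb P(R_i<m<R_j).\tag{3.2}$$
So the encoding $1(b<m<a)$, which jumps over position $m$, is valid. Summing over $m$ and rescaling gives
$$w^\circ(a,b)=\frac{2\,(a-b-1)_+}{(M-2)(M+1)}.\tag{3.3}$$
It weights each pair by the number of items ranked between them.

### 3.2 Ranking inference by deleting the runner-up

Since $\mathbb P(U_i>t)=\pi_ie^{-t}\,\mathbb P(U_i<t)$, a ranking of $A$ satisfies
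$$\mathbb P(R_i=1,R_k=2)=\pi_i\int e^{-t}\prod_{j\in A\setminus\{k\}}\mathbb P(U_j<t)\,dF(t-\theta_k).$$
The integral does not depend on $i$, so
$$\mathbb P(R_i=1\mid R_k=2)=\frac{\pi_i}{\pi(A\setminus\{k\})}.\tag{3.4}$$

Let $c_l$ and $k_l$ be the winner and runner-up of comparison $l$. Conditionally on all runners-up, the pairs $(c_l,A_l\setminus\{k_l\})$ are independent Luce choices on a fixed hypergraph. The normal approximations, bootstrap rank intervals and two-sample tests of Fan et al. (2023) therefore apply conditionally whenever the reduced hypergraph meets their assumptions. A fixed-design theory is needed here, because the distribution of the reduced hypergraph depends on $\theta^*$.

## 4 Theoretical Justifications

### 4.1 Correct rankings require exact balance

Definition 2.1 may seem too strong when only ranks matter. Our first result shows that it is necessary.

**Theorem 4.1.** *Let $F$ be continuous and strictly increasing, and let $w$ be an encoding of size $M\geq2$. Exactly one of the following holds.*

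*(a) Equation (2.1) holds for some $\gamma\in\mathbb R$.*

*(b) For any scores $\theta_1,\dots,\theta_K$ and any ordering of $[K]$, one can add auxiliary items and choose a connected $M$-uniform hypergraph such that, for every $f$, the stationary distribution of $P^*$ puts items $1,\dots,K$ strictly in that order.*

*Hence $P^*$ orders the items correctly for all scores and all connected $M$-uniform hypergraphs if and only if $w$ is valid. If the ranking probabilities are real analytic in $\theta$, as for Gaussian noise, the auxiliary scores in (b) can be taken in any open interval containing $\theta_1,\dots,\theta_K$.*

**Remark 4.1.** The failure in (b) is not caused by sparsity. Replace each item by $N$ copies and each set by its $N^M$ transversals, with the same weight. All degrees become of order $N^{M-1}$, while the ratios of stationary masses are unchanged.

### 4.2 Classification of noise laws and encodings

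**Theorem 4.2.** *Let $F$ be continuous and $M\ge2$. An encoding satisfies (2.1) with $\gamma=1$ if and only if $w(a,b)=0$ for $b>a$ and $(F,w)$ appears in the following table, with nonnegative coefficients.*

| Noise | $w(a,b)$ for $b<a$ |
|---|---|
| Gumbel | $\alpha_b$ |
| Reversed Gumbel | $\alpha_a$ |
| Any other law of BTL type | $\alpha$ |
| Logistic, with $M\ge3$ | $\sum_{b<m<a}\alpha_m$ |

*In particular, a valid encoding of some size exists if and only if, up to location and scale, either $\varepsilon_1-\varepsilon_2$ or $\varepsilon_1$ is logistic.*

Every listed encoding satisfies detailed balance, so reversibility is a consequence of validity. For $M\ge3$, breaking into adjacent pairs is valid for no noise law. Also for $M\ge3$, an encoding that uses only the top choice is valid only for Gumbel noise, which recovers Yellott's theorem.

### 4.3 Estimation accuracy and efficiency

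Now let $F$ be logistic or of BTL type. Fix a connected hypergraph and valid labelled encodings, with the weights $f$ absorbed, such that $P^*$ is irreducible. Let $s_l=\nabla\log\mathbb P_\theta(\sigma_l)$ be the likelihood score of comparison $l$, and let $\psi_l$ be its net flow. At $\theta^*$, put
$$S=\sum_ls_l,\qquad\Psi=\sum_l\psi_l,\qquad\mathcal I=\operatorname{Cov}(S),\qquad H=-\mathbb E\nabla\Psi .$$
Differentiating $\mathbb E_\theta\Psi=0$ gives $H=\mathbb E\Psi S^\top$.

If each set is ranked $L$ times and $L\to\infty$, the delta method shows that $\sqrt L(\tilde\theta-\theta^*)$ is asymptotically normal with covariance $V=H^{-1}\operatorname{Cov}(\Psi)H^{-\top}$. Its excess over the information bound is
$$V-\mathcal I^{-1}=\operatorname{Cov}(H^{-1}\Psi-\mathcal I^{-1}S).\tag{4.1}$$

**Theorem 4.3.** *Let the noise be logistic, $f\equiv1$, and $\max_i\theta_i^*-\min_i\theta_i^*\le\bar\kappa$. Use the encoding (3.3) for each set size.*

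*(a) There are $c_M,C_M>0$, depending only on $M$, such that $\bar\kappa\le c_M$ implies*
$$V\preceq(1+C_M\bar\kappa^2)\,\mathcal I^{-1}$$
*on every connected hypergraph with $3\le|A_l|\le M$.*

*(b) Suppose that all sets are triples, each ranked once. Let $\lambda$ be the second smallest Laplacian eigenvalue of the multigraph with one triangle per triple. If $\lambda\ge C\log n$, then with probability at least $1-Cn^{-10}$,*
$$\|\tilde\theta-\theta^*\|_\infty\le C(\log n)^{3/2}/\sqrt\lambda ,$$
*where $C$ depends only on $\bar\kappa$.*

Part (b) transfers the BTL bound of Yang and Ma (2026) through (3.4). One might hope to remove the loss in (a) by a second, reweighted step. The last theorem rules this out, even for weights chosen with knowledge of $\theta^*$.

**Theorem 4.4.** *Let $F$ be logistic or of BTL type, and fix $M\ge3$. The following are equivalent.*

*(i) For every connected $M$-uniform hypergraph and every $\theta^*$, some valid labelled encodings attain $V=\mathcal I^{-1}$.*

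*(ii) The noise is Gumbel or reversed Gumbel.*

## 5 Conclusion and Discussion

Among i.i.d. random utility models, spectral ranking on general hypergraphs extends beyond the BTL class to exactly one more noise law. Under that law, rankings of three or more items give an eigenvector estimator and the usual rank inferences, with no likelihood integrals to evaluate. Full efficiency by reweighting remains special to the two Gumbel laws.

The classification concerns nonnegative rates computed from one ranking at a time. We have not classified signed estimating equations, rates computed jointly from several rankings, or models with dependent noise. We also require validity for all scores. Validity on a bounded range is equivalent when the ranking probabilities are analytic, but for other noise laws it may admit further solutions.

## A Proof of Theorem 4.1

For a single set with scores $x\in\mathbb R^M$, all population rates are positive. Its stationary distribution $\mu(x)$ is therefore unique, positive and continuous in $x$. It is equivariant under permutations and invariant under common shifts.

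Build a hypergraph by adding sets one at a time, each meeting the previous ones in exactly one item. There is a positive vector whose restriction to every set is proportional to that set's $\mu$. It balances each set separately, so it is stationary for $P^*$ whatever $f$ is.

Let $J=\mathbb R$ or, in the analytic case, the given interval. For $x\in J^M$, call $\log\{\mu_2(x)/\mu_1(x)\}$ a *gain* from $x_1$ to $x_2$. Gains add along a chain of sets and change sign when the chain is reversed. Call a chain *closed* if its two end items have the same score.

Suppose that some closed chain has total gain $g\ne0$. Take a hub item with the score of its ends. For each $i\in[K]$, attach to the hub $N_i$ copies of the chain in series, followed by one set containing item $i$. The log stationary mass of $i$, relative to the hub, is $N_ig$ plus a constant independent of $N_i$. Suitable $N_i$ give any order, so (b) holds.

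Otherwise every gain from $y$ to $y'$ equals $h(y')-h(y)$ for one continuous function $h$ on $J$. Shift invariance gives $h(y'+t)-h(y+t)=h(y')-h(y)$ whenever all four points lie in $J$. So $h$ is affine, with some slope $\gamma$. Thus (2.1) holds on $J^M$, and in the analytic case it extends to $\mathbb R^M$. This is (a).

Under (a), the stationary distribution on every connected $M$-uniform hypergraph is proportional to $e^{\gamma\theta}$. This excludes (b), and it gives the correct order exactly when $\gamma>0$. ∎

## B Proof of Theorem 4.2

### B.1 Sufficiency

In each row we check that $\pi_i\mathbb Ew(R_i,R_j)$ is symmetric in $i,j$. By linearity it suffices to treat one coefficient at a time.

For BTL-type noise, $\pi_i\mathbb P(j\succ i)=\pi_i\pi_j/(\pi_i+\pi_j)$. For logistic noise, use (3.2).

For Gumbel noise, condition on the set $B$ of items in positions $b,\dots,M$. If $i,j\in B$, then $j$ is best in $B$ with probability $\pi_j/\pi(B)$, and $\pi_i\pi_j/\pi(B)$ is symmetric.

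For reversed Gumbel noise, condition on the set $B$ in positions $1,\dots,a$. If $i,j\in B$, then $i$ is worst in $B$ with probability $\pi_i^{-1}/\sum_{k\in B}\pi_k^{-1}$. Multiplied by $\pi_i$, this is again symmetric.

### B.2 Reduction to the last position

**Lemma B.1.** *If $w\ge0$ satisfies (2.1), then so does its restriction $w^{(m)}$ to the positions $[m]$, for each $m\le M$. Moreover, $w(a,b)=0$ for $b>a$.*

*Proof.* Let $\theta_1\to-\infty$ in (2.1). Then $R_1\to M$, and we obtain $\sum_{j\ge2}\pi_j\mathbb Ew(R_j,M)=0$, with positions taken among the other items. Nonnegativity gives $w(a,M)=0$ for all $a<M$. Letting $\theta_M\to-\infty$ instead now gives (2.1) for $w^{(M-1)}$. Iterate. ∎

Consider a real array of size $m$ whose only possibly nonzero entries are $v_k=w(m,m-k)$, $k\in[m-1]$. With $W=\sum_kv_k$, equation (2.1) reads
$$W\pi_1\mathbb P_\theta(R_1=m)=\sum_{j=2}^m\pi_j\,\mathbb E_\theta\big[1(R_j=m)\,v_{m-R_1}\big]\qquad\text{for all }\theta.\tag{B.1}$$

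**Lemma B.2.** *If (B.1) has a nonzero solution $v\ge0$, then $F(-t)+1-F(t)\le Ce^{-t}$ for $t\ge0$.*

*Proof.* Set $\theta_2=\dots=\theta_m=0$. The right side of (B.1) is at most $W$. If $t_0$ is a median of $F$, then
$$2^{1-m}F(t_0-\theta_1)\le\mathbb P(R_1=m)\le e^{-\theta_1},$$
which bounds the lower tail.

Next choose $k$ with $v_k>0$. Fix $\theta_2,\dots,\theta_m$ so that, with positive probability, $k$ of these items have utility below $0$ and the others have utility above $1$. Then (B.1) gives $\mathbb P(0\le\theta_1+\varepsilon_1\le1)\le Ce^{\theta_1}$ for all $\theta_1$. Summing over unit intervals bounds the upper tail. ∎

In Sections B.3 and B.4 we assume this tail bound. Then $\phi(z)=\mathbb Ee^{z\varepsilon}$ is finite on $(-1,1)$, and $\phi(z-1)\le1+C/z$ for $0<z<1$. Hence
$$u(z)=\frac{z\,\phi(z-1)}{\phi(z)},\qquad0<z<1,$$
is positive, continuous, and bounded near $0$.

### B.3 The transformed equation

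For $z\in\Delta_m$, draw items without replacement with probabilities proportional to $z$. Let $T$ be the draw at which item $1$ appears when sampling from $[m]$. Let $T_j$ be the same quantity when sampling from $[m]\setminus\{j\}$.

**Lemma B.3.** *Every real solution of (B.1) satisfies*
$$Wu(z_1)=\sum_{j=2}^mu(z_j)\,\mathbb E_z[v_{T_j}]\qquad\text{for all }z\in\Delta_m.\tag{B.2}$$

*Proof.* Fix a ranking $\sigma=(i_1\succ\dots\succ i_m)$. The function $\pi_{i_m}\mathbb P_\theta(\sigma)e^{-\langle z,\theta\rangle}$ is invariant under common shifts of $\theta$. Integrate it over the differences $\theta_i-\theta_m$, $i<m$.

For fixed noise, change variables to the gaps $g_a=U_{i_a}-U_{i_{a+1}}$. The Jacobian has absolute value one, the ranking is $\sigma$ exactly when all gaps are positive, and
$$\theta_{i_m}-\langle z,\theta\rangle=\langle z,\varepsilon\rangle-\varepsilon_{i_m}-\sum_{a=1}^{m-1}g_a(z_{i_1}+\dots+z_{i_a}).$$
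By Tonelli's theorem, the integral is the finite number
$$\Big(\prod_{i=1}^m\frac{\phi(z_i)}{z_i}\Big)\,u(z_{i_m})\prod_{a=1}^{m-1}\frac{z_{i_a}}{z_{i_1}+\dots+z_{i_a}}.$$
The first factor does not depend on $\sigma$. The last product is the probability of drawing $i_{m-1},\dots,i_1$, in this order, from $[m]\setminus\{i_m\}$. Integrating (B.1) term by term gives (B.2). ∎

For $m=2$ and $v\neq0$, equation (B.1) says that $F$ is of BTL type. Equation (B.2) then says that $u$ is *symmetric*: $u(z)=u(1-z)$.

### B.4 Solving the transformed equation

**Lemma B.4.** *Let $m\ge3$, and let a real vector $v\ne0$ satisfy (B.2). Assume that $v\ge0$, or that $u$ is symmetric, or that $u$ is affine. Then one of the following holds:*

1. *$u\propto z(1-z)$ and $v\propto(1,0,\dots,0)$;*
2. *$u\propto1$ and $v\propto(1,1,\dots,1)$;*
3. *$u\propto1-z$ and $v\propto(0,1,\dots,1)$.*

*Proof.* First suppose that $v=(W,0,\dots,0)$. Then (B.2) becomes $u(z_1)=z_1\sum_{j\ge2}u(z_j)/(1-z_j)$, or equivalently
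$$\frac{u(z_1)}{z_1(1-z_1)}=\sum_{j=1}^m\frac{u(z_j)}{1-z_j}.$$
The right side is invariant under permutations. So $u(z)/\{z(1-z)\}$ takes the same value at any two points with sum below one. It is therefore constant, and we are in case 1.

In general, choose a sequence $\eta\downarrow0$ along which $u(\eta)\to u_0<\infty$. For $2\le k\le m-1$ and $x\in\Delta_k$, apply (B.2) to $z=((1-(m-k)\eta)x,\eta,\dots,\eta)$. In the limit the light items are drawn last, so
$$Wu(x_1)=\sum_{j=2}^ku(x_j)\mathbb E_x[v_{T_j}]+(m-k)\,u_0\,\mathbb E_x[v_T],\tag{B.3}$$
where sampling is now from $[k]$.

*The case $u_0=0$.* Sum (B.3) over the $k$ choices of the distinguished item and divide by $\sum_ju(x_j)$. This gives $W=v_1+\dots+v_{k-1}$ for $2\le k\le m-1$. The same holds for $k=m$ by definition. Hence $v=(W,0,\dots,0)$, which was treated above.

*The case $u_0>0$.* We first show that $u$ is affine. For $k=2$, (B.3) reads
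$$Wu(x)-v_1u(1-x)=(m-2)u_0\{v_1x+v_2(1-x)\},\qquad0<x<1.\tag{B.4}$$

If $v\ge0$, then $W>v_1\geq0$, because $W=v_1$ would give case 1 and $u_0=0$. Solving (B.4) together with its version at $1-x$ shows that $u$ is affine.

If $u$ is symmetric, (B.4) shows that it is affine unless $W=v_1$. In that event (B.4) forces $v_1=v_2=W=0$. Let $k$ be the first index with $v_k\ne0$. Since $T_j\le k-1$, (B.3) gives $0=(m-k)u_0v_k\mathbb P_x(T=k)$, which is impossible.

After rescaling, therefore, $u(z)=1+\beta z$, and positivity gives $\beta\ge-1$. Deleting $j$ from the sampling order of $[m]$ produces a sampling order of $[m]\setminus\{j\}$, as one sees by generating the order with independent exponential clocks. This fact, and conditioning on the first draw, give respectively
$$\sum_{j\ge2}\mathbb E_zv_{T_j}=\mathbb E_z[(T-1)v_{T-1}+(m-T)v_T],\qquad\sum_{j\ge2}z_j\mathbb E_zv_{T_j}=\mathbb E_zv_{T-1},$$
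where $v_0=v_m=0$. Since $z_1=\mathbb P_z(T=1)$, equation (B.2) becomes
$$\mathbb E_z\big[(T-1+\beta)v_{T-1}+(m-T)v_T-W-\beta W1(T=1)\big]=0.$$
Weights of widely different magnitudes concentrate $T$ at any prescribed value $p$. With $c=W/(m-1+\beta)$, it follows that
$$(p-1+\beta)(v_{p-1}-c)+(m-p)(v_p-c)=0,\qquad p=2,\dots,m.$$
Descending from $p=m$ gives $v_{m-1}=\dots=v_2=c$ and $(1+\beta)(v_1-c)=0$.

If $\beta>-1$, then $v\equiv c\ne0$. Thus $W=(m-1)c$ and $\beta=0$, which is case 2. If $\beta=-1$, then $W=(m-2)c$ and $v_1=0$, which is case 3. ∎

**Lemma B.5.** *The three forms of $u$ in Lemma B.4 hold exactly for Gumbel, reversed Gumbel and logistic noise, respectively.*

*Proof.* For $0<z<1$,
$$\frac{\phi(z)}z=\int e^{zt}\{1-F(t)\}\,dt,\qquad\frac{\phi(z-1)}{1-z}=\int e^{zt}e^{-t}F(t)\,dt.$$
By uniqueness of two-sided Laplace transforms, the identities $u=cz(1-z)$, $u=c$ and $u=c(1-z)$ are respectively equivalent to
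$$e^{-t}F\,dt=c\,dF,\qquad e^{-t}dF=c(1-F)\,dt,\qquad e^{-t}F=c(1-F).$$
Their only solutions among distribution functions are $\exp(-e^{-t}/c)$, $1-\exp(-ce^t)$ and $ce^t/(1+ce^t)$. ∎

### B.5 Necessity

Let $w$ be valid, and let $m_0$ be the smallest size with $w^{(m_0)}\ne0$. By Lemma B.1, $w^{(m_0)}$ gives a nonzero nonnegative solution of (B.1). So the tail bound of Lemma B.2 holds.

If $m_0=2$, the noise is of BTL type. If $m_0\ge3$, Lemmas B.3–B.5 show that it is Gumbel, reversed Gumbel or logistic. Thus either $F$ is of BTL type and $u$ is symmetric, or $F$ is logistic and $u\propto1-z$. In both situations Lemma B.4 applies to vectors $v$ of any sign.

We show by induction that $w^{(m)}$ has the form listed for $F$. For $m=2$ this is automatic for BTL-type noise. For logistic noise, $u$ is not symmetric, so $w(2,1)=0$ as required.

For $m\ge3$, extend $w^{(m-1)}$ to size $m$ by its formula in the table, setting the new coefficient, if any, to zero. By Section B.1 the extension satisfies (2.1). Its difference from $w^{(m)}$ is a real solution $v$ of (B.1). By Lemmas B.3–B.5, $v$ is:

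- a multiple of $(1,0,\dots,0)$ for Gumbel noise, which supplies $\alpha_{m-1}$;
- a multiple of $(1,\dots,1)$ for reversed Gumbel noise, which supplies $\alpha_m$;
- a multiple of $(0,1,\dots,1)$ for logistic noise, which supplies $\alpha_{m-1}$;
- zero for every other law of BTL type.

This completes the induction. Each coefficient is itself an entry of $w$, so it is nonnegative. ∎

## C Proofs for Accuracy and Efficiency (Section 4.3)

We first record the regularity used in Section 4.3. For BTL-type noise, the characteristic function has the squared modulus of $\mathbb E e^{it\varepsilon}$ equal to the logistic characteristic function, which decays exponentially. So $F'$ exists, is real analytic and bounded, and vanishes at $\pm\infty$. The same holds for logistic noise. In particular, every ranking has positive probability.

Let $U^+$ and $U^-$ be the utilities of the items just above and below $i$ in $\sigma$, taken to be $+\infty$ and $-\infty$ if absent. Let $O$ be the event that the items other than $i$ are ordered as in $\sigma$. Then
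$$\partial_i\mathbb P_\theta(\sigma)=\mathbb E\big[1_O\{F'(U^--\theta_i)-F'(U^+-\theta_i)\}\big],\tag{C.1}$$
which is continuous in $\theta$.

The values of $s_l$ span the zero-sum vectors supported on $A_l$. Indeed, if $x^\top s_l\equiv0$, then each $\mathbb P(i\succ j)$ with $i,j\in A_l$ has zero derivative along $x$. The density of $\varepsilon_1-\varepsilon_2$ is positive, so $x$ is constant on $A_l$.

### C.1 Proof of Theorem 4.3

(a) For logistic noise, $s_i(\sigma)=\mathbb E[2F(\varepsilon_i)-1\mid\sigma]$. At $\theta=0$, the means of uniform order statistics give $s_i=(m+1-2R_i)/(m+1)$ for a set of size $m$. The net flow of (3.3) at $\theta=0$ is
$$\frac2{(m-2)(m+1)}\left\{\binom{m-R_i}2-\binom{R_i-1}2\right\}=\frac{m+1-2R_i}{m+1}.$$
So $\psi_l-s_l$ vanishes at $\theta=0$. It is smooth in $\theta$, sums to zero and is supported on $A_l$. On such vectors $\operatorname{Cov}(s_l)$ is bounded below, uniformly for $\bar\kappa\le1$. Summing over the independent comparisons gives $\operatorname{Cov}(\Psi-S)\preceq\delta^2\mathcal I$, with $\delta=C_M'\bar\kappa$.

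Change coordinates so that $\mathcal I=I$. Then $\|H-I\|\le\delta$ by Cauchy–Schwarz. Also, $\Psi-HS$ is the residual from regressing $\Psi-S$ on $S$, so its covariance is at most $\delta^2I$. For $\delta\le1/2$, (4.1) gives $V-I\preceq\delta^2(1-\delta)^{-2}I\preceq4\delta^2I$.

(b) Delete the middle item of every triple. Each pair in a triple survives with probability at least $c=c(\bar\kappa)>0$. The Laplacian of the reduced multigraph is a sum of independent positive semidefinite matrices of norm $2$, and its mean is at least $c\lambda I$ on $\mathbf 1^\perp$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its second eigenvalue $\lambda'$ is at least $c\lambda/2$ with probability at least $1-ne^{-c\lambda/16}$.

Given the middle items, (3.4) shows that the reduced data are independent BTL comparisons, and $\tilde\theta$ is their count-weighted Rank Centrality estimator. Theorem 3.1 of Yang and Ma (2026) states that, for bounded score range and $\lambda'\ge C\log n$, this estimator exists and has sup-norm error at most $C(\log n)^{3/2}/\sqrt{\lambda'}$ with probability at least $1-Cn^{-10}$. The claim follows. ∎

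### C.2 Proof of Theorem 4.4

**(ii) implies (i).** For Gumbel noise, use the oracle weights of Maystre and Grossglauser (2015) and Fan et al. (2023). If $j\succ i$, set $q_{ij}=1/\sum_{k\in B}e^{\theta_k^*}$, where $B$ consists of $j$ and the items below it.

For reversed Gumbel noise, put $\rho_k=e^{-\theta_k^*}$. If $j\succ i$, set $q_{ij}=\rho_i\rho_j/\sum_{k\in B}\rho_k$, where $B$ consists of $i$ and the items above it.

The conditioning in Section B.1 shows that both encodings are valid. Differentiating the log-likelihood one level at a time gives $\psi_l=s_l$ at $\theta^*$. Hence $V=\mathcal I^{-1}$.

**(i) implies (ii).** Consider the following property.

> $(E_m)$: For each $\theta\in\mathbb R^m$, some valid labelled encoding of size $m$ has $\psi(\sigma;\theta)=s(\sigma;\theta)$ for all $\sigma$.

*Step 1: $(E_M)$ holds.* Apply (i) to the hypergraph of all $M$-subsets of $[M+1]$. By (4.1), $\Psi=GS$ with $G=H\mathcal I^{-1}$. The comparisons are independent and all terms are centered, so $\psi_l=Gs_l$ for each $l$.

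Thus $G$ preserves each hyperplane $\{x\in\mathbf 1^\perp:x_k=0\}$, and each coordinate functional on $\mathbf 1^\perp$ is an eigenvector of its adjoint. The only linear relation among these functionals is that they sum to zero. Their eigenvalues must therefore coincide, so $G=cI$. Since $H=c\mathcal I$ has positive trace, $c>0$. Dividing the rates by $c$ gives $(E_M)$.

*Step 2: $(E_m)$ implies $(E_{m-1})$ for $m\ge3$.* Fix $\theta_1,\dots,\theta_{m-1}$. For each $\theta_m$, take an encoding $q$ as in $(E_m)$. By Remark 2.1 and Lemma B.1, it moves only upward.

For a ranking $\sigma$ of $[m-1]$, let $\sigma m$ denote $\sigma$ with item $m$ appended last. Put $q'_{ij}(\sigma)=q_{ij}(\sigma m)$. Sending the last score to $-\infty$ in the validity identity of this fixed $q$ shows that $q'$ is valid. Its net flow $\psi'$ satisfies
$$s_i(\sigma m)=\psi_i'(\sigma)+\pi_mq_{mi}(\sigma m),\qquad\sum_{i<m}\pi_mq_{mi}(\sigma m)=-s_m(\sigma m).$$

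Now let $\theta_m\to-\infty$, with $q$ varying accordingly. By (C.1) and bounded convergence, $s_i(\sigma m)\to s_i(\sigma)$ for $i<m$, and $s_m(\sigma m)\to0$. The rates are nonnegative, so $\psi'\to s$.

The valid labelled encodings of size $m-1$ form the intersection of a linear subspace with an orthant. Their net flows at the fixed scores are a linear image of this polyhedral cone, and hence form a closed set. So $s$ is one of them.

For logistic noise, $(E_2)$ contradicts Theorem 4.2 and Remark 2.1. It remains to rule out $(E_3)$ for a law of BTL type that is neither Gumbel nor reversed Gumbel.

*Step 3: three items.* Take an encoding as in $(E_3)$ at $\theta=(t,0,0)$. By averaging, we may assume that it is invariant under exchanging the labels $2$ and $3$. Its restriction to rankings with item $3$ last is valid for the pair $\{1,2\}$. Hence $q_{21}(1\succ2\succ3)=q_{12}(2\succ1\succ3)=:\alpha$.

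As a function of arbitrary scores, the net flow into item $1$ therefore has the form
$$\psi_1=\alpha\sum_{j=2,3}\{\pi_j1(1\succ j)-\pi_11(j\succ1)\}+\pi_{\sigma(3)}h(R_1)$$
for some real function $h$ on $[3]$. The first term has mean zero. So $\mathbb E_\theta[\pi_{\sigma(3)}h(R_1)]=0$ for all $\theta$.

By relabelling, the same holds with $R_2$ or $R_3$ in place of $R_1$. Adding the three identities gives $h(1)+h(2)+h(3)=0$. Thus $v=(h(2),h(1))$ solves (B.1). The tail bound holds and $u$ is symmetric, because the noise is of BTL type. Lemmas B.3–B.5 then give $h=0$.

Let $p_k(t)=\mathbb P(R_1=k)$ at $\theta=(t,0,0)$. Since $\psi_1=s_1$ there, the derivatives $(\log p_k)'(t)$ for $k=1,2,3$ are
$$2\alpha,\qquad\alpha(1-e^t),\qquad-2\alpha e^t,$$
where $\alpha$ may depend on $t$. They form an arithmetic progression for every $t$, and $p_k(0)=1/3$. Consequently
$$p_1(t)\,p_3(t)=p_2(t)^2 .$$

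The BTL probabilities give $p_2(t)\le2e^{-|t|}$. As $t\to-\infty$ we have $p_3\to1$, so $p_1=O(e^{2t})$. As $t\to\infty$ we have $p_1\to1$, so $p_3=O(e^{-2t})$. For a median $t_0$ of $F$,
$$p_1(t)\ge\tfrac14\{1-F(t_0-t)\},\qquad p_3(t)\ge\tfrac14F(t_0-t).$$
Both tails of the noise are therefore $O(e^{-2|t|})$, and $\mathbb Ee^{\varepsilon_1-\varepsilon_2}<\infty$. This is false for a standard logistic difference, and the contradiction completes the proof. ∎
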